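# Inference with Activation Order: Attaining the SDP Gap for Symmetric Infinite-Domain CSPs of Finite VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the inference problem behind structured prediction of network responses: give each node a label, such as a state and an activation time, so as to maximize a sum of local scores. Times range over an infinite set, so the optimal algorithms for finite-domain constraint satisfaction problems (CSPs) do not apply.

We give a deterministic polynomial-time algorithm for every fixed finite family of bounded scores that satisfies two conditions. The scores must have finite VC dimension, and they must be invariant under an amenable group with finitely many orbits on tuples of each length. Up to any fixed ε, the algorithm attains the integrality gap of the basic semidefinite program (SDP), and doing better is Unique-Games-hard. It solves a finite SDP built from representations of the group, and its output uses boundedly many labels.

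The result covers all temporal CSPs with ties and node states, as well as phylogenetic and interval CSPs. It extends to pairwise scores of real delays that are continuous away from zero and have one-sided limits at zero and at infinity.

## 1. Introduction

The response of a network to an action has two parts: which nodes act, and in what order. Su et al. (2014) predict both by maximizing a learned sum of edge scores. They offer two inference methods. An SDP in the style of Goemans & Williamson (1995) has a guarantee for nonnegative scores but ignores order. A greedy method respects order but has no guarantee. This raises the question of how well one can maximize scores that depend on states and times together.

For a fixed finite set of labels, the corresponding question is settled. Raghavendra (2008) showed that the integrality gap of one SDP is the Unique Games hardness threshold, and Raghavendra & Steurer (2009) showed how to attain it. Their rounding takes time doubly exponential in the number of labels. An ordering of $n$ nodes needs $n$ labels.

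For infinite label sets, results are known for particular classes. Guruswami et al. (2011) proved that a random order gives the best ratio for a predicate of a strict order, assuming the Unique Games Conjecture. Chatziafratis & Makarychev (2023) proved an analogue for trees. For temporal CSPs, which allow ties, Bodirsky & Kára (2010) classified exact satisfiability and Tamaki & Yoshida (2014) classified robust satisfiability. Makarychev (2026) treats satisfiable and nearly satisfiable ordering CSPs. We know of no general algorithm attaining the approximation threshold for temporal CSPs. With states or ties, random assignment is no longer optimal, since Max-Cut is a special case.

Our starting observation is that a score of an order does not change when time is reparametrized. We show that symmetry of this kind lets a finite SDP replace the infinite one without worsening its gap curve, and that the finite SDP can be rounded to that curve. The argument is not specific to orders. It yields a full analogue of the Raghavendra–Steurer theorem for an entire class of infinite-domain problems (Theorem 1).

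Several ingredients come from earlier work. Folding an instance onto boundedly many nodes is due to Raghavendra & Steurer (2009). Symmetry reduction of SDPs is classical for finite groups (Gatermann & Parrilo, 2004), and the finiteness in Lemma 3 is closely related to the classification of Tsankov (2012). Bodirsky & Pinsker (2021) use fixed points of group actions to canonize polymorphisms, whereas we apply them to dual solutions. Lemma 6 uses VC regularity (Alon et al., 2007; Lovász & Szegedy, 2010). The supporting hardness proof follows Khot et al. (2007) and Raghavendra (2008), with a projection argument adapted from Pisier (1982).

## 2. Preliminaries

A *model* is a finite set $\Gamma$ of *scores* $f:D^k\to[0,1]$, where $D$ is the label set and $k\ge2$. Scores of lower arity are padded with ignored arguments. An *instance* $I$ has a node set $V$ and *terms* $e=(f_e;v_1,\dots,v_k)$, each on distinct nodes, with weights $w_e\ge0$ summing to one. For $x\in D^V$ put

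$$\mathrm{val}(x)=\sum_e w_ef_e(x_{v_1},\dots,x_{v_k}),\qquad \mathrm{opt}(I)=\sup_x\mathrm{val}(x).$$

We assume that every node occurs in a term. Signed weights are handled, in the additive statements below, by adding the scores $1-f$ and normalizing.

**The basic SDP.** Let $\Omega\subseteq D$ be finite. A function on $\Omega^V$ is *linear* if it is a sum of functions of one coordinate, and *quadratic* if it is a sum of functions of two coordinates. A *basic solution* consists of distributions $\mu_e$ on $\Omega^k$ and a linear functional $\mathcal L$ on quadratics such that:

- $\mathcal L(1)=1$, and $\mathcal L(\ell^2)\ge0$ for every linear $\ell$;
- $\mathcal L(q)=\mathbb E_{\mu_e}q$ for every quadratic $q$ in the nodes of $e$.

Its value is $\sum_e w_e\mathbb E_{\mu_e}f_e$. Let $\mathrm{sdp}(I)\ge\mathrm{opt}(I)$ be the supremum over all $\Omega$ and all solutions. The *gap curve* is the nondecreasing function

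$$S(c)=\inf\{\mathrm{opt}(I):\mathrm{sdp}(I)\ge c\}.$$

**The two conditions.**

**(Sym)** $D$ is countable, and a group $G$ of permutations of $D$ preserves every score. The group has finitely many orbits on each $D^n$. It is *amenable* in the topology of pointwise convergence: every continuous affine action on a nonempty compact convex subset of a locally convex space has a fixed point.

**(VC)** The family $\mathcal A$ of all sets $\{a:f(x_1,\dots,x_{i-1},a,x_{i+1},\dots,x_k)>\theta\}$ has finite VC dimension.

The main example is $G=\mathrm{Aut}(\mathbb Q,<)$, which is amenable (Pestov, 1998).

We use three facts about a family of VC dimension at most $d$. It has at most $(N+1)^d$ traces on $N$ points. Its dual family has dimension less than $2^{d+1}$. Finally, the *packing lemma* (Haussler, 1995) says that, for every probability measure and $0<\rho\le1$, some $(C_d/\rho)^d$ members approximate every member up to a symmetric difference of measure $\rho$.

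**Unique Games.** A unique game is a bipartite graph with a permutation of $[R]$ on each edge. A problem is *UG-hard* if, for some $\gamma>0$ and every fixed $R$, distinguishing games of value at least $1-\gamma$ from games of value at most $\gamma$ reduces to it in polynomial time. Under the conjecture of Khot (2002), UG-hard problems are NP-hard. A recent preprint gives a proof of that conjecture (OpenAI, 2026); our arguments do not use it.

In Section 3, $C$ denotes constants that depend only on $\Gamma$ and $G$.

## 3. Inference for symmetric models

### 3.1. The inference problem

**Theorem 1.** *Let $\Gamma$ satisfy (Sym) and (VC), and fix $\varepsilon>0$.*

*(a) There are a finite set $D_\varepsilon\subseteq D$ and a deterministic polynomial-time algorithm that, on every instance $I$, returns $x\in D_\varepsilon^V$ with*

$$\mathrm{val}(x)\ge S(\mathrm{sdp}(I)-\varepsilon)-\varepsilon\ge S(\mathrm{opt}(I)-\varepsilon)-\varepsilon .$$

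*(b) If some instance has $\mathrm{sdp}\ge c$, it is UG-hard to distinguish $\mathrm{opt}\ge c-\varepsilon$ from $\mathrm{opt}\le S(c)+\varepsilon$.*

Part (b) is proved in the supplementary material. The rest of this section proves (a), after recording the consequence for ratios.

**Corollary 2.** *Suppose also that no score is identically zero, and let $\alpha=\inf_I\mathrm{opt}(I)/\mathrm{sdp}(I)$. For every $\varepsilon>0$, ratio $\alpha-\varepsilon$ is attainable in polynomial time, and ratio $\alpha+\varepsilon$ is UG-hard.*

*Proof.* Choose a finite label set on which each score is somewhere positive. Independent uniform labels from it show that $\mathrm{opt}(I)\ge\theta$ for a constant $\theta>0$. Additive errors can therefore be made multiplicative. Use (a) with $S(c)\ge\alpha c$, and use (b) with $c=\mathrm{sdp}(I)$ for an instance of ratio close to $\alpha$. ∎

### 3.2. Feature maps

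A *representation* is a real Hilbert space on which $G$ acts by orthogonal operators. A *feature map* is an equivariant map from $D$ to a representation. The *kernel* of two feature maps is $(a,b)\mapsto\langle\zeta(a),\zeta'(b)\rangle$. It is constant on orbits, so all kernels lie in one finite-dimensional space.

**Lemma 3.** *There is a representation $\mathcal H$ with the following properties.*

1. *The space $\mathcal F$ of feature maps into $\mathcal H$ is finite-dimensional and contains a nonzero constant map. The values of its members span a dense subspace of $\mathcal H$.*
2. *For every finite family of feature maps into any one representation, there is a family into some $\mathcal H^N$ with the same kernels.*

*Proof.* Consider the cone of invariant positive semidefinite kernels on $D$. Let $K^*$ be the sum of a maximal linearly independent subset of it. Every $K$ in the cone satisfies $K\preceq\lambda K^*$ for some $\lambda$.

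Let $\eta^*:D\to\mathcal H$ be the canonical feature map with kernel $K^*$, whose values have dense span. A member of $\mathcal F$ is determined by its kernel with $\eta^*$, so $\mathcal F$ is finite-dimensional.

Suppose the values of a feature map $\zeta$ have dense span in $H$. By domination of kernels, $\eta^*(a)\mapsto\zeta(a)$ extends to a bounded equivariant operator with dense range. Its polar decomposition embeds $H$ isometrically and equivariantly in $\mathcal H$. In particular, the trivial representation embeds.

For a family $\zeta_1,\dots,\zeta_n$, let $H_u$ be the closed span of the values of $\zeta_1,\dots,\zeta_u$. The space $H_u\ominus H_{u-1}$ is spanned by the values of the projection of $\zeta_u$, which is a feature map. So each of these spaces embeds in $\mathcal H$, and $H_n$ embeds in $\mathcal H^n$. ∎

Let $\mathcal F_0\subseteq\mathcal F$ be the constant maps. Fix a basis of $\mathcal F$ extending a basis of $\mathcal F_0$. For a bilinear form $B$ on $\mathcal F$, let $\|B\|$ be its largest absolute entry in this basis.

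**Lemma 4.** *Let $\zeta_1,\dots,\zeta_n$ be feature maps into one representation, with kernels $K_{uv}$. There are jointly distributed bounded random elements $\eta_1,\dots,\eta_n$ of $\mathcal F$ such that, for all $u,v$ and all bilinear forms $B$,*

$$\mathbb E\langle\eta_u(a),\eta_v(b)\rangle=K_{uv}(a,b),\qquad|\mathbb E\,B(\eta_u,\eta_v)|\le C\|B\|\,\|K_{uv}\|_\infty .$$

*If $\zeta_u$ is constant, then $\eta_u\in\mathcal F_0$. The constant $C$ does not depend on $n$.*

*Proof.* Let $\mathfrak A$ be the algebra of bounded operators on $\mathcal H$ that commute with $G$. It is closed under adjoints and acts faithfully on $\mathcal F$. Hence it is finite-dimensional, and its orthogonal group $O$ is compact. Moreover, $O$ spans $\mathfrak A$: self-adjoint elements are combinations of reflections, and a skew element $T$ is the derivative of $e^{sT}$ at zero.

By Lemma 3, assume $\zeta_u=(\eta_{u1},\dots,\eta_{uN})$ with $\eta_{ut}\in\mathcal F$. Draw a uniform $t\in[N]$ and a Haar-random $U\in O$, and put $\eta_u=\sqrt N\,U\eta_{ut}$. The first identity and the claim about constants follow.

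The tensor $\mathbb E\,\eta_u\otimes\eta_v$ is $O$-invariant, and the linear map taking a tensor to its kernel sends it to $K_{uv}$. By finite dimension, it suffices to prove that this map is injective on invariant tensors.

Let $\tau=\sum_{t\le N}\xi_t\otimes\xi'_t$ be invariant with zero kernel, and let $B$ be any bilinear form. Averaging $B$ over $O$ does not change $B(\tau)$, so assume $B$ is invariant. Then $B(T\xi,\xi')=B(\xi,T^*\xi')$ for all $T\in O$, and hence for all $T\in\mathfrak A$.

Let $P$ be the orthogonal projection of $\mathcal H^N$ onto the closed span of the values of $\xi=(\xi_t)_t$. It is a self-adjoint matrix over $\mathfrak A$. We have $P\xi=\xi$, and $P\xi'=0$ because the kernel vanishes. Thus

$$B(\tau)=\sum_tB((P\xi)_t,\xi'_t)=\sum_tB(\xi_t,(P\xi')_t)=0 .$$

Since $B$ was arbitrary, $\tau=0$. ∎

### 3.3. The orbit SDP

Add an auxiliary node $0$, and set $v_0=0$ in every term. An *orbit solution* consists of linear maps $J_v:\mathcal F\to\mathbb R^M$ for $v\in V$, a linear map $J_0:\mathcal F_0\to\mathbb R^M$, and distributions $\pi_e$ on the orbits of $D^k$. For every term and all $0\le i,j\le k$, we require

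$$\langle J_{v_i}\eta,J_{v_j}\eta'\rangle=\mathbb E_{x\sim\pi_e}\langle\eta(x_i),\eta'(x_j)\rangle \tag{1}$$

whenever the left side is defined. The label $x_0$ is irrelevant, because maps in $\mathcal F_0$ are constant. The value is $\sum_ew_e\mathbb E_{\pi_e}f_e$. A *$\delta$-solution* satisfies (1) within $\delta$ on basis elements.

This is an SDP with $O(|V|)$ vectors and boundedly many further variables per term. Its optimum is at least $\mathrm{sdp}(I)$. Indeed, a basic solution defines a semi-inner product on $\mathcal H$-valued linear functions. We may take $J_v\eta$ to be the class of $x\mapsto\eta(x_v)$, take $J_0\eta$ to be the class of the constant $\eta$, and let $\pi_e$ be the image of $\mu_e$.

### 3.4. From orbit solutions to integrality gaps

Two distinct nodes are *adjacent* if they share a term. A $\delta$-solution is *coherent* if, for all adjacent $u,v$, every term containing both gives the same law $\pi_{uv}$ to the orbit of $(x_u,x_v)$.

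**Lemma 5.** *Under (Sym), if $I$ has a coherent $\delta$-solution of value $c$, then $\mathrm{sdp}(I)\ge c-C\delta$.*

*Proof.* Put $c^*=\mathrm{sdp}(I)\le1$. We construct an invariant dual solution of bounded total size and evaluate it on the $\delta$-solution.

**Dual solutions.** For finite $\Omega$, the uniform distribution on $\Omega^V$ is strictly feasible for the basic SDP. SDP duality therefore gives quadratics $q_e\ge w_ef_e$ in the nodes of $e$, and vectors $g_0$ and $g_v(a)$, such that

$$\sum_eq_e(x_e)+\Big\|g_0+\sum_vg_v(x_v)\Big\|^2=c^*\qquad(x\in\Omega^V). \tag{2}$$

Here $x_e$ is the restriction of $x$ to $e$. If the optimum on $\Omega$ is below $c^*$, we add a constant to one $q_e$. Equation (2) implies that $0\le q_e\le2$ and that the vector inside the norm has length at most one.

Fix a label $a_0$, and consider only sets $\Omega$ containing it. Every quadratic has a unique decomposition into constant, unary and binary components that vanish when an argument equals $a_0$. Each component is bounded by four times the sup norm of the quadratic. Decompose every $q_e$ in this way. Also replace $g_v$ by $g_v-g_v(a_0)$, and move the subtracted vectors into $g_0$. Call this operation *anchoring*.

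Let $\kappa$, $h_v$ and $h_{uv}$ be the sums over all terms of the constant components, the unary components at $v$, and the binary components at $u,v$. Comparing components in (2) gives

$$\begin{aligned}\kappa+\|g_0\|^2&=c^*,\\ h_v(a)+2\langle g_0,g_v(a)\rangle+\|g_v(a)\|^2&=0,\\ h_{uv}(a,b)+2\langle g_u(a),g_v(b)\rangle&=0\qquad(u\ne v).\end{aligned}\tag{3}$$

A *certificate* is a list of components of the $q_e$, not necessarily anchored, together with the Gram matrix of the vectors, that satisfies (3) and $q_e\ge w_ef_e$. Every certificate satisfies (2).

**Invariance.** The entries of our certificates are bounded independently of $\Omega$. A pointwise subsequential limit along finite sets exhausting $D$ is thus a bounded certificate on $D$.

Prescribe a sup-norm bound for each component and each $g_v$. The certificates on $D$ obeying these bounds form a compact convex set in the product topology, and $G$ acts on it continuously and affinely. By amenability, any bounded certificate can be replaced by an invariant one with the same bounds. In an invariant certificate, the $g_v$ are feature maps and $g_0$ is a constant feature map.

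**Total size.** Choose a finite $\Omega_0$ such that $\Omega_0^k$ meets every orbit of $D^k$, and put $p=|\Omega_0|^{-k}$. Averaging (2) over $\Omega_0^V$ gives

$$\sum_e\mathbb Eq_e+\sum_v\mathrm{Var}(g_v)\le1 .$$

The functions $q_e$ and $\|g_v(a)-g_v(b)\|^2$ are invariant and nonnegative. So each has supremum at most $1/p$ times its average on $\Omega_0$. Hence

$$\sum_e\|q_e\|_\infty\le1/p,\qquad\sum_v\mathrm{diam}(g_v)^2\le2/p .$$

Anchor this certificate and make it invariant once more. Now the sup norms of all components of all $q_e$ sum to at most $C$, while $\|g_0\|\le1$ and $\sum_v\|g_v\|_\infty^2\le C$. By (3), the kernels $K_{uv}$ of the $g_v$ satisfy

$$\sum_{u,v\in V\cup\{0\}}\|K_{uv}\|_\infty\le C. \tag{4}$$

**Evaluation.** Let $\pi_v$ be the law of the orbit of $x_v$ in one chosen term containing $v$. The indicator of an orbit of $D$, multiplied by a fixed invariant unit vector, belongs to $\mathcal F$. So (1) shows that every other term gives a law within $C\delta$ of $\pi_v$. Using coherence, the bound on the components, and (3), we get

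$$c\le\sum_e\mathbb E_{\pi_e}q_e\le c^*-Q+C\delta,$$

where

$$Q=\|g_0\|^2+\sum_v\mathbb E_{\pi_v}\big[2\langle g_0,g_v\rangle+\|g_v\|^2\big]+2\sum_{\{u,v\}\text{ adjacent}}\mathbb E_{\pi_{uv}}K_{uv}.$$

Apply Lemma 4 to the maps $g_v$, including $g_0$. For each pair $u,v$ represented in $Q$, the difference between the two sides of (1) is a bilinear form of norm at most $\delta$. (For node $0$, extend it by zero on the remaining basis elements.) The contribution of this ordered pair to $Q$ thus differs from $\mathbb E\langle J_u\eta_u,J_v\eta_v\rangle$ by at most $C\delta\|K_{uv}\|_\infty$.

For distinct nonadjacent $u,v\in V$, equation (3) gives $K_{uv}=0$. Lemma 4 then gives $\mathbb E\langle J_u\eta_u,J_v\eta_v\rangle=0$. Summing and using (4),

$$Q\ge\mathbb E\Big\|\sum_{v\in V\cup\{0\}}J_v\eta_v\Big\|^2-C\delta\ge-C\delta .\qquad∎$$

Folding will destroy coherence. For example, it can merge an edge that wants $u$ before $v$ with one that wants the reverse. The next lemma restores coherence.

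**Lemma 6.** *Assume also (VC). If $I$ has a $\delta$-solution and $\gamma>0$, then some instance $I'$ has a coherent $\delta$-solution of the same value and satisfies $\mathrm{opt}(I')\le\mathrm{opt}(I)+\gamma$.*

*Proof.* Take the nodes $V\times[N]$. Colour every pair of them independently and uniformly by a term of $I$. For $e=(f_e;v_1,\dots,v_k)$, let $Y_e$ consist of those $t\in[N]^k$ for which all pairs among $(v_1,t_1),\dots,(v_k,t_k)$ have colour $e$. Place a copy of $e$ on each such tuple, with weight $w_e/|Y_e|$.

Give $(v,t)$ the map $J_v$, and give each copy of $e$ the law $\pi_e$. A pair of nodes occurs only in copies of one term, and always in the same positions. So this $\delta$-solution is coherent.

Each tuple lies in $Y_e$ with the same probability $p>0$, independent of $N$. Fix a box $X=X_1\times\dots\times X_k$. The count $|Y_e\cap X|$ depends on at most $k^2N^2$ colours, each of which changes it by at most $N^{k-2}$. By the bounded-differences inequality, it deviates from $p|X|$ by more than $\beta N^k$ with probability at most $2e^{-2\beta^2N^2/k^2}$. There are at most $2^{kN}$ boxes. For any fixed $\beta>0$ and large $N$, we can therefore choose a colouring with no such deviation for any term.

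Fix an assignment of $I'$. Let $F_e(t)$ be the score $f_e$ of the labels of $(v_1,t_1),\dots,(v_k,t_k)$, for every $t\in[N]^k$. Fixing $t_i$ gives a function of the other coordinates. The regions under the graphs of these functions form a restriction of the dual of $\mathcal A$. By the packing lemma, $[N]$ splits into at most $m=m(\rho,\Gamma)$ classes within which these functions have $L^1$ distance at most $\rho$.

Let $\bar F_e$ average $F_e$ over the boxes of these $k$ partitions. Averaging one coordinate at a time gives $\|F_e-\bar F_e\|_1\le k\rho$. Therefore

$$\frac1{|Y_e|}\sum_{t\in Y_e}F_e(t)\le\frac{p\,\mathbb EF_e+m^k\beta+k\rho}{p-\beta}\le\mathbb EF_e+\gamma,$$

provided we choose first $\rho$ and then $\beta$ small enough. Finally, $\sum_ew_e\mathbb EF_e$ is the expected value in $I$ of labelling each $v$ like an independent uniform copy of it. This is at most $\mathrm{opt}(I)$. ∎

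Combining the two lemmas and letting $\gamma\to0$ gives the statement needed for rounding.

**Proposition 7.** *Under (Sym) and (VC), an instance with a $\delta$-solution of value $c$ has $\mathrm{opt}\ge S(c-C\delta)$. The constant $C$ is independent of the instance.*

### 3.5. The SDP inference

Fix a small $\delta>0$. The algorithm has four steps.

1. Compute a $\delta$-solution of the orbit SDP of value at least $\mathrm{sdp}(I)-\delta$. The finitely many real coefficients depend only on the model, and fixed rational approximations suffice. The images of the basis elements under the $J_v$ have norm at most a constant $K$.
2. Project these vectors to $\mathbb R^r$ by a matrix with four-wise independent uniform entries $\pm1/\sqrt r$. Give the nodes pairwise independent uniform colours from a set of $\lceil k^2/\delta\rceil$ colours. Discard a term if two of its nodes have the same colour, or if an inner product among its vectors, including those of node $0$, changes by more than $\delta$.
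3. The projected vectors of the remaining terms have norm at most $K+1$. Round them to a grid so fine that inner products change by at most $\delta$. Merge nodes that have the same colour and the same rounded vectors, and renormalize the weights. Call the resulting instance $\hat I$.
4. Solve $\hat I$ within $\delta$, and give each original node the label of its merged node. Nodes absent from $\hat I$ get a fixed label.

*Proof of Theorem 1(a).* In Step 2, each inner product is preserved in expectation, with variance at most $2K^4/r$. By Chebyshev's inequality, for a large constant $r$ the expected discarded weight is at most $2\delta$. The sample space has polynomial size, so we can find a choice achieving this bound deterministically.

The instance $\hat I$ has at most $n_0=n_0(\delta)$ nodes, and each of its terms has distinct nodes. The rounded vectors and the original laws $\pi_e$ form a $3\delta$-solution of value at least $\mathrm{sdp}(I)-3\delta$. Proposition 7 gives

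$$\mathrm{opt}(\hat I)\ge S(\mathrm{sdp}(I)-3\delta-3C\delta).$$

The table of all scores on an $n_0$-tuple of labels is a point in a fixed finite-dimensional cube. Hence a fixed finite list of $n_0$-tuples contains a $\delta/2$-optimal assignment for every instance on at most $n_0$ nodes. Step 4 tries this list, and $D_\varepsilon$ is the set of labels in it. The resulting assignment of $I$ has value at least $\mathrm{opt}(\hat I)-3\delta$. Taking $\delta$ small completes the proof. ∎

## 4. Application to network responses

### 4.1. States and order

An *ordered response model* has $D=L\times\mathbb Q$, with a finite set $L$ of states. Each score depends only on the states of its arguments and on the weak order of their times. Condition (Sym) holds with $G=\mathrm{Aut}(\mathbb Q,<)$. Condition (VC) holds because every set in $\mathcal A$ is a Boolean combination of boundedly many half-lines and conditions on states. The case $|L|=1$ contains all temporal CSPs.

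For the problem of Su et al. (2014), take $L=\{\mathtt p,\mathtt n\}$. The label $\mathtt{pp}$ on $(u,v)$ is earned when both nodes are active and $t_u<t_v$. The labels $\mathtt{pn}$ and $\mathtt{nn}$ depend only on states. Their root is joined to every node, so its edges become unary scores. Theorem 1 thus applies to both of their inference modes, with activation order included. Corollary 2 applies when the edge scores are nonnegative.

**An explicit program.** For these models we may take $\mathcal H=\mathbb R\oplus\ell^2(\mathbb Q)$ in Lemma 3. Its feature maps are spanned by

$$(\ell,t)\mapsto\mathbf 1[\ell=\ell_0]\,(1,0)\quad\text{and}\quad(\ell,t)\mapsto\mathbf 1[\ell=\ell_0]\,(0,e_t),\qquad\ell_0\in L,$$

which proves the first property.

For the second property, split a finite family of feature maps by state, obtaining equivariant maps $\zeta_i$ on $\mathbb Q$. The product $\langle\zeta_i(s),\zeta_i(t)\rangle$ has the same value for all $s\ne t$. So the averages of $\zeta_i$ over any growing finite sets converge to one invariant vector $m_i$. For $s\ne t$, averaging over times on the same side of $s$ as $t$ gives

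$$\langle\zeta_i(s),\zeta_j(t)\rangle=\langle\zeta_i(s),m_j\rangle=\langle m_i,m_j\rangle .$$

The kernels are therefore $A_{ij}+\mathbf 1[s=t]B_{ij}$, where $A$ is the Gram matrix of the $m_i$ and $B$ is that of the $\zeta_i(t)-m_i$. Factoring $A$ and $B$ realizes them in some $\mathcal H^N$.

The orbit SDP now has a unit vector $a_0$ and two mutually orthogonal families of vectors, $\{a_0,a_{v,\ell}\}$ and $\{b_{v,\ell}\}$. Each term has a distribution on states and weak orders. For nodes $u,v$ of that term, possibly equal,

$$\begin{aligned}\langle a_0,a_{v,\ell}\rangle&=\Pr[\ell_v=\ell],\\ \langle a_{u,\ell},a_{v,\ell'}\rangle&=\Pr[\ell_u=\ell,\ \ell_v=\ell'],\\ \langle b_{u,\ell},b_{v,\ell'}\rangle&=\Pr[\ell_u=\ell,\ \ell_v=\ell',\ t_u=t_v].\end{aligned}$$

Thus the vectors record only states and ties. Strict order enters through the local distributions and through Step 4, which uses boundedly many distinct times.

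**Corollary 8.** *For an ordered response model with rational scores, none identically zero, the threshold $\alpha$ can be computed to any given precision.*

*Proof.* Enumerating rational instances and finite label sets gives upper bounds converging to $\alpha$.

For lower bounds, take $\theta$ from the proof of Corollary 2, and let $\delta\le\theta/6$. Let $\alpha_\delta$ be the infimum of $\mathrm{opt}/c$ over instances on at most $n_0(\delta)$ nodes with a $3\delta$-solution of value $c\ge\theta/2$. Repeated terms can be merged by averaging their laws. So $\alpha_\delta$ is defined by a first-order formula over the reals, and is computable.

Folding shows that $\alpha\ge(1-2\delta)(1-3\delta/\theta)\alpha_\delta$. Proposition 7 shows that $\alpha_\delta\ge\alpha(1-6C\delta/\theta)$. These lower bounds therefore converge to $\alpha$. Run both searches until they agree to the required precision. ∎

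### 4.2. Continuous time

Continuous-time cascade models score an edge by its delay (Gomez-Rodriguez et al., 2011). A *delay model* has $D=L\times\mathbb R$ and finitely many pairwise scores $\varphi_{\ell\ell'}(t'-t)\in[0,1]$. We require each $\varphi_{\ell\ell'}$ to be continuous off zero and to have limits at $0^\pm$ and $\pm\infty$. An example is $\mathbf 1[t>0]e^{-t}$.

**Corollary 9.** *The conclusions of Theorem 1 hold for every delay model.*

*Proof.* Choose $T$ so that every $\varphi$ is within $\varepsilon$ of its limits outside $(-T,T)$. Choose $h$ so that every $\varphi$ varies by at most $\varepsilon$ on any interval of length $h$ avoiding zero. Let $M\ge T/(h\varepsilon)$.

Define a model $\Gamma'$ whose labels consist of a state, a block in $\mathbb Q$, a slot in $[M]$, and a fine time in $\mathbb Q$. Its scores are:

- $\varphi(\pm\infty)$ for different blocks, according to their order;
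- $\varphi((j'-j)h)$ for different slots $j,j'$ of one block;
- $\varphi(0^\pm)$ or $\varphi(0)$ within one slot, according to the fine times.

This model satisfies (Sym) and (VC), with $\mathrm{Aut}(\mathbb Q,<)$ acting on both rational coordinates.

Given finitely many real times, cut the line at a uniformly random offset into blocks of $M$ slots of length $h$. Use ranks as fine times. A delay shorter than $T$ crosses a block boundary with probability at most $\varepsilon$, so every score changes by at most $2\varepsilon$ in expectation.

Conversely, given finitely many labels of $\Gamma'$, place their blocks with gaps longer than $T$. Space the slots by $h$, and realize fine times by small perturbations. Every score changes by at most $\varepsilon$.

Both maps push assignments and basic solutions forward. So opt and sdp differ between the models by at most $2\varepsilon$ on every instance. Apply Theorem 1 to $\Gamma'$, map its finite output set back, and rescale $\varepsilon$. ∎

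### 4.3. Other label sets

Theorem 1 applies to labels in $\mathbb Q^m$ when the scores depend only on comparisons between coordinates. This includes activity intervals.

More generally, (Sym) holds for scores invariant under the automorphisms of a countable ordered homogeneous Ramsey structure in a finite relational language (Kechris et al., 2005). Leaves of rooted binary trees, with a compatible order, form such a structure (Bodirsky & Piguet, 2010). Scores of the shape of the induced subtree satisfy (VC), because clades form a laminar family. Thus phylogenetic CSPs are covered, also when nodes carry states.

**Separate input and output labels.** The two conditions act on different sides of the problem. Pair each score $f$ on $D$ with a score $f'$ on another set $D'$. Define sdp using the scores $f$, and define $S$ using the optimum of the scores $f'$.

Suppose the scores $f$ satisfy (Sym) and the scores $f'$ satisfy (VC). Then Theorem 1 holds with outputs and the soundness bound measured in $D'$, and the completeness bound measured in $D$. The proof is unchanged. Sections 3.2 and 3.3, Lemma 5 and the completeness argument use only $f$. The optimum in Lemma 6, Step 4 and the soundness argument use only $f'$. In particular, (Sym) alone suffices whenever the outputs are restricted to a fixed finite set.

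**The VC cond't be dropped for unrestricted outputs.** Let the score be adjacency in the universal homogeneous triangle-free graph. It satisfies (Sym) (Kechris et al., 2005), and the problem is to find a heaviest triangle-free subgraph.

On $K_n$, the optimum tends to $1/2$ by Mantel's theorem. Yet $\mathrm{sdp}(K_n)=1$. To see this, take $\Omega$ to be a regular triangle-free graph whose normalized eigenvalues are at least $-1/n$ (Alon, 1994), and give every pair the law of a uniform edge. So $S(1)\le1/2$.

However, the standard factor-3 algorithm for hitting all triangles finds value at least $1-3\varepsilon$ whenever $\mathrm{opt}\ge1-\varepsilon$. For small $\varepsilon$, the gap problem in Theorem 1(b) at $c=1$ is thus solvable in polynomial time for this model.

## 5. Discussion

For fixed models with amenable symmetry, finitely many orbits and finite VC dimension, we have matched the Unique Games hardness threshold by a deterministic polynomial-time algorithm. For network responses, the algorithm handles any fixed family of local scores of states and activation order, using two vectors per node and state and boundedly many activation times.

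The algorithm contains finite tables that depend on the model and on $\varepsilon$. They can be enormous, and we make no claim of practical efficiency. The family of scores must be finite, so a separate transmission rate on every edge is not covered. Neither are hard reachability constraints, which arise when the root is not joined to every node. We leave open whether (Sym) can be replaced by semialgebraic definability.

## References

Alon, N. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.

Alon, N., Fischer, E., and Newman, I. Efficient testing of bipartite graphs for forbidden induced subgraphs. *SIAM J. Comput.*, 2007.

Bodirsky, M. and Kára, J. The complexity of temporal constraint satisfaction problems. *JACM*, 2010.

Bodirsky, M. and Piguet, D. Finite trees are Ramsey under topological embeddings. Preprint, 2010.

Bodirsky, M. and Pinsker, M. Canonical functions: a proof via topological dynamics. *Contrib. Discrete Math.*, 2021.

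Chatziafratis, V. and Makarychev, K. Triplet reconstruction and all other phylogenetic CSPs are approximation resistant. *FOCS*, 2023.

Gatermann, K. and Parrilo, P. Symmetry groups, semidefinite programs, and sums of squares. *J. Pure Appl. Algebra*, 2004.

Goemans, M. and Williamson, D. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

Gomez-Rodriguez, M., Balduzzi, D., and Schölkopf, B. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P., and Charikar, M. Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM J. Comput.*, 2011.

Haussler, D. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.

Isaksson, M. and Mossel, E. Maximally stable Gaussian partitions with discrete applications. *Israel J. Math.*, 2012.

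Kechris, A., Pestov, V., and Todorcevic, S. Fraïssé limits, Ramsey theory, and topological dynamics of automorphism groups. *GAFA*, 2005.

Khot, S. On the power of unique 2-prover 1-round games. *STOC*, 2002.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

Lovász, L. and Szegedy, B. Regularity partitions and the topology of graphons. In *An Irregular Mind*, 2010.

Makarychev, Y. Approximation algorithms for satisfiable and nearly satisfiable ordering CSPs. arXiv:2603.30020, 2026.

O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, 2026.

Pestov, V. On free actions, minimal flows, and a problem by Ellis. *Trans. AMS*, 1998.

Pisier, G. Holomorphic semi-groups and the geometry of Banach spaces. *Ann. of Math.*, 1982.

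Raghavendra, P. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Raghavendra, P. and Steurer, D. How to round any CSP. *FOCS*, 2009.

Su, H., Gionis, A., and Rousu, J. Structured prediction of network response. *ICML*, 2014.

Tamaki, S. and Yoshida, Y. Robust approximation of temporal CSP. *APPROX*, 2014.

Tsankov, T. Unitary representations of oligomorphic groups. *GAFA*, 2012.

## Supplementary material

### A. Noise and families of small sets

Let $(\Omega,\mu)$ be a finite probability space with full support. The noise operator $T_t$ on $\Omega^R$ resamples each coordinate independently with probability $1-e^{-t}$.

We use two forms of hypercontractivity (O'Donnell, 2014). For $p\ge2$, there is $t_0=t_0(\mu,p)$ such that $\|T_{t_0}h\|_p\le\|h\|_2$ for all $R$ and $h$. Also, a degree-$r$ polynomial $h$ in independent uniform signs satisfies $\|h\|_p\le p^{r/2}\|h\|_2$.

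Let $\Phi$ map $\Omega^R$ to finitely supported distributions on $D$, and write $\Phi_B(z)=\Phi(z)(B)$.

**Lemma 10.** *Let $\mathcal B$ have VC dimension at most $d\ge1$, and suppose $\mathbb E\Phi_B\le\delta\le1$ for all $B\in\mathcal B$. For every $t>0$,*

$$\mathbb E\sup_{B\in\mathcal B}T_t\Phi_B\le C\delta^{a},$$

*where $C,a>0$ depend only on $\mu$, $d$ and $t$.*

*Proof.* Only finitely many labels occur, so we may assume $\mathcal B$ is finite. For an operator $Q$, put $[Q]=\mathbb E\sup_B|Q\Phi_B|$. This seminorm satisfies $[PQ]\le[Q]$ whenever $P$ is a mixture of conditional expectations. Thus $N(t)=[T_t]$ is nonincreasing.

**Large noise.** Take $t_0$ for $p=4d$, and let $\nu=\mathbb E\Phi$. Then $\|\Phi_B-\Phi_{B'}\|_2^2\le\nu(B\triangle B')$. Put $\mathcal B_0=\{\emptyset\}$. For $j\ge1$, let $\mathcal B_j$ be a $\delta4^{-j}$-net from the packing lemma.

Link each member of $\mathcal B_{j+1}$ to a nearest member of $\mathcal B_j$. After applying $T_{t_0}$, the expected maximum absolute increment along these links is at most

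$$|\mathcal B_{j+1}|^{1/(4d)}(\delta4^{-j})^{1/2}\le C(\delta4^{-j})^{1/4}.$$

Summing over $j$ gives $N(t_0)\le C\delta^{1/4}$.

**Finite differences.** We claim that some $m=m(d)$ satisfies

$$[(I-T_h)^rT_h^{mr}]\le32^{-r}\qquad(h>0,\ r\ge1).\tag{5}$$

Averaging over a set of coordinates is a projection, and all these projections commute. If the set includes each coordinate independently with probability $1-e^{-h}$, the projection has expectation $T_h$. Take independent such projections $P_{ij}^\pm$ for $i\le r$ and $j\le m$, and put

$$Z=\prod_i\sum_j(P^-_{ij}-P^+_{ij}),\qquad P=\prod_{i,j}P^-_{ij}.$$

Since $PP^-_{ij}=P$, we have $\mathbb E\,PZ=m^r(I-T_h)^rT_h^{mr}$. The left side of (5) is therefore at most $m^{-r}\mathbb E[Z]$.

By symmetry, we may multiply each difference in $Z$ by an independent uniform sign $\sigma_{ij}$. Fix the projections and $z$. Then $Z\Phi_B(z)$ is a multilinear polynomial of degree $r$ in these signs, with $m^r$ coefficients. Each coefficient is a signed sum of the masses of $B$ under $2^r$ probability measures.

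Replace each of these $(2m)^r$ measures by one random sample from it. By Jensen's inequality, this cannot decrease the expected supremum. On the samples, $\mathcal B$ has at most $(3m)^{rd}$ traces. Each trace gives a polynomial of $L^{4d}$ norm at most $(4d)^{r/2}2^rm^{r/2}$. Hence

$$m^{-r}\mathbb E[Z]\le\big(4\cdot3^{1/4}\sqrt d\;m^{-1/4}\big)^r,$$

which proves (5) for large $m$.

**Extrapolation.** Let $b(X)$ be the Taylor polynomial of $(1-X)^{-r}$ of degree $r-1$. Its coefficients sum to at most $4^r$. Thus

$$1=(1-X)^rb(X)+X^rb'(X),$$

where the polynomial $b'$ has absolute coefficient sum at most $8^r$. Substitute $X=T_h$ with $h=t/(mr)$, and multiply by $T_t$. By (5),

$$N(t)\le8^{-r}+8^rN((1+1/m)t).$$

Optimizing $r$ gives $N(t)\le9\sqrt{N((1+1/m)t)}$. Iterate until the argument reaches $t_0$. ∎

For a signed measure $\nu$, put $\|\nu\|_{\mathcal A}=\sup_{A\in\mathcal A}|\nu(A)|$.

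**Lemma 11.** *Assume (VC), and fix $\mu$, $t>0$ and $\beta>0$. There are $n_1$ and $\Lambda$, independent of $R$ and $\Phi$, with the following property. There exist $A_1,\dots,A_{n_1}\in\mathcal A$ and a map $\Psi$ from $\mathbb R^{n_1}$ to finitely supported distributions on $D$, which is $\Lambda$-Lipschitz in total variation, such that $y=(T_t\Phi_{A_j})_j$ satisfies*

$$\mathbb E\,\|T_t\Phi(z)-\Psi(y(z))\|_{\mathcal A}\le5\beta .$$

*Proof.* Let the $A_j$ form a $\delta$-net for $\mathbb E\Phi$. Consider the symmetric differences between members of $\mathcal A$ and their nearest net members. By the bound on traces, their VC dimension is bounded in terms of that of $\mathcal A$.

For small $\delta$, Lemma 10 and Markov's inequality show that, with probability at least $1-\beta$, all these differences have $T_t\Phi(z)$-mass at most $\beta$. Call such a $z$ *good*. For good $z,z'$,

$$\|T_t\Phi(z)-T_t\Phi(z')\|_{\mathcal A}\le2\beta+\|y(z)-y(z')\|_\infty .$$

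Choose boundedly many good $z_i$ such that every good $z$ has $y(z)$ within $\beta$ of some $y(z_i)$. Put $\phi_i(y)=\max(0,2-\|y-y(z_i)\|_\infty/\beta)$. Let $\Psi(y)$ give weight $\phi_i/\max(1,\sum_j\phi_j)$ to $T_t\Phi(z_i)$, and any remaining weight to a fixed label. Its Lipschitz constant is bounded. The error is at most $4\beta$ for good $z$, and at most one otherwise. ∎

### B. Proof of Theorem 1(b)

Fix $I$ with $\mathrm{sdp}(I)\ge c$ and $\mathrm{opt}(I)\le S(c)+\varepsilon$. Take a basic solution $(\mathcal L,\mu_e)$ on a finite $\Omega$, of value at least $c-\varepsilon$. By mixing slightly with the uniform solution, we may choose it with full support. Write $\mu_v$ for its node marginals, and let $t=\varepsilon/k$.

**Reduction.** Take a unique game in which the edge $pq$ is satisfied by a labelling $\lambda$ when $\rho_{pq}(\lambda(q))=\lambda(p)$. The new nodes are triples $(q,v,z)$, with $q$ a right vertex, $v\in V$ and $z\in\Omega^R$. Sample a term as follows.

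1. Choose the left endpoint $p$ of a random edge, and independent random neighbours $q_1,\dots,q_k$.
2. Choose $e=(f_e;v_1,\dots,v_k)$ with probability $w_e$, and draw $(z_1,\dots,z_k)\sim\mu_e^{\otimes R}$.
3. Apply independent noise of parameter $t$, for the measure $\mu_{v_i}$, to obtain $z_i'$ from $z_i$.
4. Place $f_e$ on the nodes $(q_i,v_i,z_i'\circ\rho_{pq_i})$.

These nodes are distinct because the $v_i$ are. The sampling probabilities, rounded to rationals with negligible total error, are the weights. For fixed $R$, the construction takes polynomial time.

**Completeness.** Suppose $\lambda$ satisfies a $1-\gamma$ fraction of the edges. Label $(q,v,z)$ by $z_{\lambda(q)}$. The value is at least $c-\varepsilon-kt-k\gamma$.

**Soundness.** Suppose the game has value at most $\gamma$, and fix an assignment $X$. Let $\Phi^{p,v}(z)$ be the law of $X(q,v,z\circ\rho_{pq})$ for a random neighbour $q$ of $p$. Extend the scores multilinearly to distributions. Then

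$$\mathrm{val}(X)=\mathbb E_p\sum_ew_e\,\mathbb E_z\,f_e\big(T_t\Phi^{p,v_1}(z_1),\dots,T_t\Phi^{p,v_k}(z_k)\big).$$

Writing $f=\int_0^1\mathbf 1[f>\theta]\,d\theta$ shows that the extension is 1-Lipschitz in each argument for $\|\cdot\|_{\mathcal A}$. By Lemma 11, we may replace each argument by $\Psi^{p,v}(y^{p,v}(z))$, at a total cost of $5k\beta$.

Let $\mathrm{Inf}_s(h)=\mathbb E\,\mathrm{Var}_{z_s}h$. Call $p$ *quiet* if all components of all $y^{p,v}$ have all influences at most $\tau$.

*Quiet vertices.* Truncate the components to degree $\Delta$. Each changes by at most $e^{-t\Delta}$ in $L^2$, so for large $\Delta$ the value changes by at most $\beta$.

We now use the invariance principle in the following form (Isaksson & Mossel, 2012). Fix a finite probability space, a degree bound, a number of polynomials and a Lipschitz constant. Consider multilinear polynomials in an orthonormal basis on its $R$-th power, with variances at most one and influences at most $\tau$. Replace the nonconstant basis variables by independent standard Gaussians. Then the expectation of any Lipschitz function of the polynomials, with the given constant, changes by an amount that tends to zero with $\tau$, uniformly in $R$.

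Apply this to each space $(\Omega^k,\mu_e)$, with $\tau$ so small that the error is at most $\beta$. One Gaussian substitution serves all terms. Namely, take $R$ independent copies of a centred Gaussian family indexed by the mean-zero functions $\ell(x_v)$, with covariance $\mathcal L(\ell\ell')$. This family exists because $\mathcal L$ is nonnegative on squares, and its covariances within $e$ are those of $\mu_e$.

The substitution gives one random vector $\tilde y^v$ for each $v\in V$. Given these vectors, draw independent labels from the distributions $\Psi^{p,v}(\tilde y^v)$. This is a random assignment of $I$. Hence the value conditional on a quiet $p$ is at most $\mathrm{opt}(I)+(5k+2)\beta$.

*Other vertices.* Put $h_{q,v,A}(z)=\mathbf 1[X(q,v,z)\in A]$. Let $\mathrm{List}(q)$ contain the coordinates with influence at least $\tau/2$ on $T_th_{q,v,A}$ for some $v$ and some $A\in\mathcal A$.

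These lists have size at most a constant $K$ independent of $R$. Indeed, by the packing lemma, boundedly many $h_{q,v,A}$ approximate all the others within $\sqrt{\tau/8}$ in $L^2$. The square root of an influence is a seminorm bounded by the $L^2$ norm. So each listed coordinate has influence at least $\tau/8$ on the noisy version of one of these approximants. Each such function has total influence at most $1/t$.

If $p$ is not quiet, label it by a coordinate $s$ that has influence greater than $\tau$ on some component. By convexity of influence, $\rho_{pq}^{-1}(s)\in\mathrm{List}(q)$ for at least a $\tau/2$ fraction of its neighbours $q$. Label each $q$ uniformly from its list, or arbitrarily if the list is empty. Since the game has value at most $\gamma$,

$$\Pr[p\text{ is not quiet}]\le2K\gamma/\tau .$$

Altogether,

$$\mathrm{val}(X)\le S(c)+\varepsilon+(5k+2)\beta+2K\gamma/\tau .$$

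Choose $\beta$, then $\Delta$, then $\tau$, and finally $\gamma$. None of these choices depends on $R$. Rescaling $\varepsilon$ completes the proof. ∎
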